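# Competitive Cloud-Assisted Training of On-Sensor Hyperplane Classifiers on Arbitrary Bounded Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor that cannot wait for the cloud must classify its observations by a simple rule, which the cloud retrains from late data. Burago and Levorato train such a rule to minimize the distance of misclassified observations from the decision boundary, under a limit on positive decisions, and prove a stationarity result for independent observations. We give a global guarantee for hyperplane rules, with no statistical or margin assumptions. Let the features lie in the unit ball of ℝᵈ, let the horizon T and latency D be known, and let the stream be arbitrary, except that it cannot see the current rule. We construct a randomized strategy whose loss, with high probability and on all time intervals at once, is at most O((d log T)^{1/4}) times that of the best hyperplane for the interval, plus D·poly(d, log T). It uses poly(d, log T) arithmetic operations per slot, and on every interval its number of positives is within O(D log T) of the cloud's. For long horizons, the last bound is optimal up to a factor O(log 2d) among strategies with such a loss. Deterministic strategies lose a factor √d, and no polynomial-time strategy can lower the exponent 1/4 unless NP = RP.**

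## I. Introduction

Sensing devices often have to act sooner than a remote server can answer, yet they lack the resources to run an accurate classifier themselves. Burago and Levorato [1] resolve this conflict by dividing the work. The sensor applies a cheap rule, such as a hyperplane, and the cloud keeps adjusting it, using its own accurate rule as the teacher. Their criterion charges each error by its distance from the decision boundary, and their constraint limits the frequency of positive decisions, which consume the sensor's memory.

For independent, identically distributed observations, and under regularity conditions, their update approaches stationarity along a subsequence. The criterion is nonconvex, so this does not compare the learned rule with the best one. The analysis also leaves out the changing context and the late feedback that motivate the architecture. We therefore ask:

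> *How close to the best hyperplane can an efficient cloud keep a sensor, when the stream is arbitrary, the feedback is late, and the positives must fit in a small memory?*

Earlier work covers parts of this question. Fixing one coordinate of the normal vector makes the criterion convex [2], and trying all coordinates loses a factor $\sqrt d$. Algorithms for radii of convex bodies reduce this to $O(\sqrt{d/\log d})$ [3]. We know of no better published factor, even for a stored sample. Hardness of a symmetric analogue is studied in [4]. A better offline algorithm would not by itself answer the question, since offline algorithms can be made online for linear losses [5], but not in general [6].

Online, the total distance of errors can be bounded without a margin when the labels are exactly realizable [7]. The error probability can be minimized within a constant factor for independent log-concave features [8]. Stale perceptron updates are studied in [9], and limits on the positive rate in [10], where the online theory is left open.

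We obtain the factor $O((d\log T)^{1/4})$ online, on arbitrary bounded streams. Latency enters only an additive term, which is polylogarithmic in the horizon. The key is a perceptron-type learner with a matrix parameter. Each of its updates either makes progress or exposes a direction correlated with the best normal vector, and such a direction makes the problem convex. The cloud cannot tell the two cases apart, but following a small random sample of these directions is enough.

Several tools are borrowed. The linear learner is the online Newton step [11], with a self-bounding analysis as in [12]. The matrix parameter and its rounding are in the spirit of [13], [14], and normalizing along directions taken from the data appears in [15]. We also use online Lewis weights [16], weighting of specialists [17], interleaving against delay [18], and control of a threshold by an error count [19].

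## II. Cloud-Assisted Decision-Making Under Latency

In each slot $t=1,\dots,T$, where $T\ge2$, the sensor extracts a feature vector $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It holds a rule $\tau_t=\mathrm{vec}[\theta_t,\mu_t]$ with $\|\theta_t\|=1$, and decides
$$\hat y_t=\mathbb 1[\langle\theta_t,x_t\rangle>\mu_t].$$
The observation then travels to the cloud, whose reference rule labels it $y_t\in\{0,1\}$. Nothing is assumed about that rule.

A strategy has *latency* $D\ge1$ if $\tau_t$ depends only on the strategy's coin tosses and on the pairs $(x_j,y_j)$ with $j\le t-D$.

A stream is *admissible* if $(x_t,y_t)$ is a function, possibly randomized, of the observations, rules, and decisions of the slots before $t$. This includes every fixed sequence and every exogenous random process. It also includes closed loops, in which the sensor's decisions affect what it sees next.

## III. Competitive Decision-Rule Learning Problem

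Put $n\triangleq d+1$ and $a_t\triangleq(1-2y_t)\,\mathrm{vec}[x_t,-1]$, so that $\|a_t\|\le\sqrt2$. The loss of a rule is
$$\ell_t(\tau)\triangleq\langle a_t,\tau\rangle_+ ,$$
where $u_+=\max\{u,0\}$. It is zero for a correct decision and equals the distance to the hyperplane otherwise. For identically distributed observations, $V(\tau)=\mathbb E\,\ell_t(\tau)$ is the criterion of [1], and we write $V_*$ for its global minimum.

For an interval of slots $I$, the benchmark is
$$\mathrm{OPT}(I)\triangleq\min_{\|\theta\|=1,\ \mu\in\mathbb R}\ \sum_{t\in I}\ell_t(\mathrm{vec}[\theta,\mu]).$$

The constraint is expressed through $J_t\triangleq\hat y_t-y_t$. Suppose that $|\sum_{t\in I}J_t|\le b$ for all $I$, and that each $I$ contains at most $\varphi_*|I|+b_0$ true positives. Then a memory bank drained at rate $\varphi_*$ never has a backlog above $b_0+b$.

For $w=\mathrm{vec}[\theta,\mu]$ with $\theta\ne0$, let $\mathcal H(w)$ be $w/\|\theta\|$ with its threshold clipped to $[-1,1]$. Clipping never increases the loss, so
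$$\ell_t(\mathcal H(w))\le\min\{2,\ \langle a_t,w\rangle_+/\|\theta\|\}.\tag{1}$$
For the same reason, the benchmark is attained with $|\mu|\le1$.

## IV. Decision-Rule Update Strategy

Fix a failure probability $\zeta\in(0,1)$ and a number $\rho\ge2$, which trades loss for memory. Set
$$s\triangleq\min\big\{\sqrt d,\sqrt{2\ln(44T/\zeta)}\big\},\qquad \kappa\triangleq(s^2d)^{1/4},$$
$$K\triangleq n^2\ln(1+T),\qquad L\triangleq(n+1)\ln(4T/\zeta).$$
Note that $1\le\kappa\le\sqrt d$ and $K>4$.

A *linear learner* works on an affine hyperplane $E$ in a Euclidean space of dimension at most $n^2$. It holds a point $w\in E$, initially the one nearest the origin, and a matrix $A$, initially $2K\mathbf I$. When fed a vector $b$, it does nothing if $\langle b,w\rangle\le0$. Otherwise it *updates*:
$$A\leftarrow A+\bar b\bar b^{\mathsf T},\qquad\text{then}\qquad w\leftarrow w-4A^{-1}\bar b,\tag{2}$$
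where $\bar b$ is the orthogonal projection of $b$ onto the subspace parallel to $E$. Since $A$ preserves that subspace, $w$ stays in $E$. We use two kinds of linear learners.

An *anchor* with a unit direction $g\in\mathbb R^d$ works on $\{\mathrm{vec}[\theta,\mu]:\langle g,\theta\rangle=1/(2\kappa)\}$. It proposes the rule $\mathcal H(w)$ and is fed $a_t/(2\kappa)$.

A *scout* works on $\{(m,W)\in\mathbb R^n\times\mathbb R^{d\times n}:\sum_{i\le d}W_{ii}=1\}$. In each slot it draws uniform vectors $\xi\in\{\pm1\}^d$ until the first $d$ coordinates of
$$m+(\kappa/s)W^{\mathsf T}\xi\tag{3}$$
have norm at least $1/(2\kappa)$. It proposes the image of (3) under $\mathcal H$, and is fed
$$\frac{(a_t,\ \kappa g_ta_t^{\mathsf T})}{2\kappa},\qquad g_t\triangleq\frac{Wa_t}{\|Wa_t\|}.\tag{4}$$
If $Wa_t=0$, then $g_t$ is any fixed unit vector. All vectors fed to either kind of learner have norm at most one.

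**Algorithm 1.** *Divide the slots into $D$ separate threads according to $t \bmod D$. Each thread keeps a counter $\beta$, initially zero, and works in epochs. An epoch begins with the $n\times n$ matrix $M=\mathbf I$ and a pool consisting of one new scout of weight one. In slot $t$, the thread does the following.*

1) *Choose one of the pool's proposals, $\tau_t^\circ=\mathrm{vec}[\theta_t,\mu_t^\circ]$, with probability proportional to its weight. Deploy it with the threshold*
$$\mu_t=\mu_t^\circ+\mathrm{sign}(\beta)\,c(|\beta|),\qquad c(k)\triangleq(\rho^k-1)/T.$$
2) *When the observation arrives, add $J_t$ to $\beta$. Let $\ell_{t,i}$ be the loss of proposal $i$, and $\bar\ell_t$ the weighted mean of these losses. Multiply weight $i$ by $(4-\ell_{t,i})/(4-\bar\ell_t)$, and feed every learner.*
3) *If the scout has updated, set*
$$\sigma_t\triangleq\min\big\{1,(a_t^{\mathsf T}M^{-1}a_t)^{1/2}\big\},\qquad M\leftarrow M+a_ta_t^{\mathsf T}/\sigma_t,$$
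*and, with probability $\min\{1,16\kappa L\sigma_t\}$, recruit two new anchors with directions $\pm g_t$ and weight one each.*
4) *If the sum of $\bar\ell_t$ over the epoch has reached $134\kappa^2K$, declare the epoch complete and begin another, keeping $\beta$.*

Consecutive slots of a thread are $D$ apart, so the algorithm has latency $D$.

**Theorem 1.** *Given an admissible stream with $\|x_t\|\le1$, it holds that Algorithm 1*

1) *with probability at least $1-\zeta$, satisfies for all intervals $I$*
$$\sum_{t\in I}\ell_t(\tau_t)\le540\,\rho\kappa\,\mathrm{OPT}(I)+O\big(\rho D\,d^{5/2}\ln^{3/2}(T/\zeta)\big);\tag{5}$$
2) *on the same event, uses a number of arithmetic operations, square roots, and coin tosses per slot that is polynomial in $d$ and $\ln(T/\zeta)$;*
3) *always satisfies, for all intervals $I$,*
$$\Big|\sum_{t\in I}J_t\Big|\le2D\big(1+\log_\rho(2T+1)\big).\tag{6}$$

*Proof.* The main task is to show that an epoch can be completed only if every hyperplane suffers a substantial loss in it.

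**1.** Let a linear learner update on vectors $b_1,\dots,b_k$ of norm at most one, where $k\le T$. Fix $u\in E$ with $\|u\|\le2$. Put $p_j=\langle b_j,w_j\rangle>0$, where $w_j$ is the point before update $j$, and put $q_j=\langle b_j,u\rangle$ and $\psi(q)=q+|q|/2$. We claim that
$$\sum_{j\le i}\psi(q_j)\le K\ \text{ for all } i\le k\quad\Longrightarrow\quad\sum_{j\le k}p_j\le8K.\tag{7}$$

Let $\Phi_j=(w-u)^{\mathsf T}A(w-u)$ after update $j$, so that $\Phi_0\le8K$. With $r_j=p_j-q_j=\langle\bar b_j,w_j-u\rangle$, the update (2) gives
$$\Phi_j=\Phi_{j-1}+r_j^2-8r_j+16\,\bar b_j^{\mathsf T}A_j^{-1}\bar b_j .$$
The last quadratic form equals $1-\det A_{j-1}/\det A_j\le\ln(\det A_j/\det A_{j-1})$. These forms therefore sum to at most $n^2\ln(1+T)=K$.

If $\Phi_{j-1}\le32K$, then $r_j^2\le\Phi_{j-1}/(2K)\le16$, and so
$$r_j^2-8r_j\le4|r_j|-8r_j\le-4p_j+8\psi(q_j).$$
By induction, $\Phi_i+4\sum_{j\le i}p_j\le8K+8K+16K=32K$. This proves (7).

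**2.** We next relate the quantities $p_j$ to losses. Let $W_0$ consist of the first $d$ columns of $W$. It has trace one, so $Z=\|W_0^{\mathsf T}\xi\|^2$ has mean $\|W_0\|_F^2\ge1/d$. Expanding the square gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge1/(4d)$ with probability at least $3/16$.

In that case at least one of $\pm\xi$ is accepted, because $(\kappa/s)/(2\sqrt d)=1/(2\kappa)$. Each draw is thus accepted with probability at least $3/32>1/11$.

Consider the inequality
$$\langle\xi,Wa_t\rangle\le s\|Wa_t\|\tag{8}$$
for the accepted draw. It always holds if $s=\sqrt d$. Otherwise, since the draws are independent of $a_t$ given the past, Hoeffding's inequality bounds its failure probability by $11e^{-s^2/2}=\zeta/(4T)$. Discard the event, of probability at most $\zeta/4$, that (8) ever fails.

By (8), the inner product of $a_t$ with (3) is at most $\langle a_t,m\rangle+\kappa\|Wa_t\|$. Together with (1), this shows that a learner of either kind that holds $w$ and is fed $b$ has
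$$\ell_{t,i}\le4\kappa^2\langle b,w\rangle_+ .\tag{9}$$

**3.** Index the scout's updates within one epoch by $j$. Fix $v\in\mathbb R^n$, and put $h_j=\langle a_j,v\rangle$ and $\|v\|_M=(v^{\mathsf T}Mv)^{1/2}$.

Update $j$ increases $\|v\|_M^2$ by $h_j^2/\sigma_j$. If $\sigma_j<1$, then $|h_j|\le\sigma_j\|v\|_M$ by the Cauchy–Schwarz inequality, so the increase is at most $|h_j|\,\|v\|_M$. If $\sigma_j=1$, the increase is $h_j^2$. In both cases $\|v\|_M$ grows by at most $|h_j|$. Consequently,
$$|h_j|\le\sigma_j\Big(\|v\|+\sum_{i\le j}|h_i|\Big),\tag{10}$$
and the eigenvalues of $M$ never exceed $(1+2T)^2$. Each update multiplies $\det M$ by at least $1+\sigma_j\ge2^{\sigma_j}$, so
$$\sum_j\sigma_j\le2n\log_2(1+2T).\tag{11}$$

**4.** Let $\mathcal N$ be a $1/T$-net of the set of rules with $|\mu|\le1$, with $|\mathcal N|\le(4T)^n$. For $v=\mathrm{vec}[\theta,\mu]\in\mathcal N$, call update $j$ *aligned* if $|\langle g_j,\theta\rangle|\ge1/(2\kappa)$. Let $S_i$ be the sum of $\sigma_j$ over the aligned updates $j\le i$.

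Both $\sigma_j$ and alignment are determined before the recruiting coin is tossed. Hence
$$e^{16\kappa LS_i}\cdot\mathbb 1[\text{no aligned update } j\le i\text{ has recruited}]$$
is a nonnegative supermartingale starting at one. It exceeds $e^L$ with probability at most $e^{-L}$. Take a union bound over $v$ and over the first slot of the epoch. After discarding an event of probability at most $\zeta/4$, we have, for all epochs and all $v\in\mathcal N$,
$$S_i\le1/(16\kappa)\quad\text{for all } i \text{ before the first aligned recruitment.}\tag{12}$$

**5.** Reweighting preserves the total weight, which therefore equals the size of the pool and is at most $2T+1$. For $0\le u\le1/2$ we have $u\le-\ln(1-u)\le2u$. Taking the logarithm of the weight of learner $i$ gives
$$\sum\bar\ell_t\le2\sum\ell_{t,i}+4\ln(2T+1)\le2\sum\ell_{t,i}+2K.\tag{13}$$
Here the sums run from the learner's first proposal to any later slot of its epoch.

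**6.** Suppose that some $v=\mathrm{vec}[\theta,\mu]\in\mathcal N$ has total loss at most $\kappa K/2$ in an epoch. We show that the epoch is not complete.

Compare the scout with $u=(v,\theta v^{\mathsf T})$, which lies in the scout's hyperplane and has norm at most two. By (4),
$$2\kappa q_j=h_j\big(1+\kappa\langle g_j,\theta\rangle\big).$$
The factor in parentheses lies in $[1/2,3/2]$ if $j$ is not aligned, and it always has absolute value at most $2\kappa$. Therefore
$$2\kappa\,\psi(q_j)\le\tfrac52(h_j)_+-\tfrac14|h_j|+4\kappa|h_j|\,\mathbb 1[j\text{ is aligned}].$$

Let $t^*$ be the slot of the first aligned recruitment. For every update $i$ before $t^*$, (10) and (12) give
$$4\kappa\sum_{\text{aligned } j\le i}|h_j|\le\tfrac14\Big(\sqrt2+\sum_{j\le i}|h_j|\Big).$$
The sums of $|h_j|$ cancel. Since $(h_j)_+$ is the loss of $v$, we are left with
$$2\kappa\sum_{j\le i}\psi(q_j)\le\tfrac54\kappa K+1\le2\kappa K.$$
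By (7) and (9), the scout's proposals lose at most $32\kappa^2K$ before $t^*$, or in the whole epoch if $t^*$ does not exist.

At $t^*$ the pool gains an anchor whose direction satisfies $\langle g,\theta\rangle\ge1/(2\kappa)$. Its hyperplane contains $u=\lambda v$ for some $\lambda\in(0,1]$. For this $u$, an update in slot $t$ has $\psi(q)\le3\ell_t(v)/(4\kappa)$, so the hypothesis of (7) holds. This anchor's proposals thus lose at most $32\kappa^2K$ in the rest of the epoch.

Apply (13) to the scout before $t^*$ and to the anchor after $t^*$. The slot $t^*$ itself contributes at most two. Over the whole epoch,
$$\sum\bar\ell_t\le128\kappa^2K+4K+2<134\kappa^2K,$$
as required.

**7.** Every epoch has $\sum\bar\ell_t\le135\kappa^2K$. In a complete epoch, by step 6, this is at most $270\kappa$ times the loss of any $v\in\mathcal N$. In each thread, all but two of the epochs that meet $I$ are complete and contained in $I$. Choosing $v$ within $1/T$ of the best rule for $I$, we obtain
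$$\sum_{t\in I}\bar\ell_t\le270\kappa\big(\mathrm{OPT}(I)+\sqrt2\big)+270D\kappa^2K.\tag{14}$$

Given the past, the proposals, and the current observation, $\ell_t^\circ\triangleq\ell_t(\tau_t^\circ)\in[0,2]$ has mean $\bar\ell_t$. By convexity, the conditional mean of $e^{\ell_t^\circ/2}$ is at most $e^{\bar\ell_t}$. By Markov's inequality and a union bound, with probability at least $1-\zeta/4$, all intervals satisfy
$$\sum_{t\in I}\ell_t^\circ\le2\sum_{t\in I}\bar\ell_t+2\ln(4T^2/\zeta).\tag{15}$$

**8.** It remains to account for the shift of the threshold. Fix a thread and put $u_t=\langle\theta_t,x_t\rangle-\mu_t^\circ\in[-2,2]$. Then $\ell_t^\circ\ge J_tu_t$, and
$$\ell_t(\tau_t)=J_t\big(u_t-\mathrm{sign}(\beta)\,c(|\beta|)\big)\ge0 .$$

If $|\beta|$ rises from $k$ to $k+1$, this gives $c(k)\le\ell_t^\circ\le2$ and $\ell_t(\tau_t)\le\ell_t^\circ-c(k)$. In particular, $|\beta|\le1+\log_\rho(2T+1)$ at all times. Summing over the threads proves (6). It also follows that $c(|\beta|)\le3\rho$.

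If $|\beta|$ falls from $k+1$ to $k$, then $\ell_t(\tau_t)\le\ell_t^\circ+c(k+1)$. Rises and falls between these two levels alternate, so all such falls in $I$, except at most one, can be paired with distinct rises in $I$. A pair adds at most
$$c(k+1)-c(k)=(\rho-1)\big(c(k)+1/T\big)$$
to the loss, and $c(k)$ is at most the value of $\ell_t^\circ$ at the rise. The unpaired falls add at most $6\rho$, because $c(k)\le c(k+1)/2$. Summing over the threads,
$$\sum_{t\in I}\ell_t(\tau_t)\le\rho\sum_{t\in I}\ell_t^\circ+7\rho D.$$
Together with (14) and (15), this proves (5).

**9.** By (11), the recruiting probabilities in an epoch sum to at most $Q=32\kappa Ln\log_2(1+2T)$. A coin $X$ of bias $p$ has $\mathbb Ee^X\le e^{2p}$, so an epoch has more than $2Q+L$ recruitments with probability at most $e^{-L}$. A slot needs more than $\lceil11L\rceil$ draws of $\xi$ with probability at most $e^{-L}$. The union of these events has probability at most $2Te^{-L}\le\zeta/4$.

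Outside that union, the pool size and the number of draws are polynomial in $d$ and $\ln(T/\zeta)$. Each learner performs linear algebra in dimension at most $n^2$. This proves conclusion 2), and the four discarded events have total probability at most $\zeta$. □

## V. Discussion

### A. Risk, Context Changes, and Randomization

Take $\rho=2$ and $\zeta=1/T$. The deployed losses are bounded by a constant, so the failure event adds only $O(1)$ to the expected total loss.

Suppose the observations share one law, with any dependence among them. Then the expected loss per slot is at most $1080\kappa V_*+o(1)$ as $T\to\infty$. The expected frequency of positives is within $O(D\log T/T)$ of the true frequency $\pi_1$. Under the assumption $\pi_1<\varphi_*$ of [1], the rate constraint therefore holds on average for large $T$.

If the context changes $k$ times, at unknown moments, (5) applies to each of the $k+1$ pieces with its own best hyperplane.

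Randomization is necessary. Against a deterministic strategy, such as the hyperplane update of [1], present $x_t=-\theta_t$ as a positive when $\mu_t\ge0$, and $x_t=\theta_t$ as a negative otherwise. This stream can be fixed in advance, and it costs the strategy at least $T$. A uniformly random hyperplane through the origin loses at most $T/(2\sqrt d)$ in expectation. So no deterministic strategy with a sublinear additive term has a factor below $2\sqrt d$.

### B. Latency and Sensor Memory

The product of latency and logarithm in (6) cannot be avoided.

**Theorem 2.** *Let $D$ divide $T$, let $\alpha\ge1$ and $B\ge0$, and put $G=8d^{3/2}$. Suppose that on every admissible stream, a strategy with latency $D$ always keeps all sums $\sum_{j\le t}J_j$ in $[-b,b]$, and has*
$$\mathbb E\Big[\sum_{t\le T}\ell_t(\tau_t)-\alpha\,\mathrm{OPT}([1,T])\Big]\le B.$$
*Then, regardless of its computing power,*
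$$b\ge\frac{D\,\ln\big(T/(2GB+D)\big)}{4\ln(\alpha G+2)}.\tag{16}$$

*Proof.* Divide time into blocks of $D$ slots. The rules of a block cannot depend on its observations. Let $\beta$ be the sum of $J_t$ before the block, and put
$$R=\alpha G+2,\qquad c=\tfrac12R^{2(\beta-b)/D}\le\tfrac12,\qquad\Phi=Dc/G.$$
We compare the strategy with the rule $v=\mathrm{vec}[e_1,0]$. All expectations below are conditional on the earlier blocks.

Suppose that at least $D/2$ of the block's rules, in expectation, classify $ce_1$ as positive. Present $ce_1$ as a negative throughout the block. Then $v$ loses $Dc=G\Phi$. By Jensen's inequality, the next potential $\Phi'$ has mean at least $R\Phi$.

Otherwise, present positives drawn uniformly from the $2d$ points $0,e_1,\pm e_2,\dots,\pm e_d$. Then $v$ loses nothing. The convex hull of these points contains the $\ell_1$-ball of radius $c$ about $ce_1$. So a rule that classifies $ce_1$ as negative loses at least $c\|\theta\|_\infty\ge c/\sqrt d$ on one of them. The strategy's expected loss in the block is at least $Dc/(4d^{3/2})=2\Phi$.

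In both cases,
$$\mathbb E\Big[\sum_{t\in\text{block}}\big(\ell_t(\tau_t)-\alpha\ell_t(v)\big)+\Phi'-\Phi\Big]\ge\Phi\ge\frac D{2G}R^{-4b/D}.$$
Sum over the blocks and use $\Phi\le D/(2G)$. This gives $2GB+D\ge TR^{-4b/D}$, which is (16). □

For $\rho=2$ and $\zeta=1/T$, Theorem 1 has $\alpha\le1080\sqrt d$ and $B=O(Dd^{5/2}\ln^{3/2}T)$. Once $T$ exceeds a fixed power of $2dD$, (16) becomes $b=\Omega(D\log T/\log2d)$. Thus (6) is optimal up to a factor $O(\log 2d)$.

### C. Computational Limit on the Factor

Finally, efficient strategies cannot improve the exponent of $d$, even on independent observations, with $D=1$, and without a constraint on positives. Because of the additive term, the reduction has to keep all risks inverse-polynomially large.

**Theorem 3.** *Fix $\varepsilon\in(0,1/4)$. Suppose that a randomized strategy with $D=1$ runs in time polynomial in $d$, $T$, and the bit length of the observations. Suppose also that, on every i.i.d. stream with $\|x_t\|\le 1$,*
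$$\mathbb E\sum_{t\le T}\ell_t(\tau_t)\le d^{1/4-\varepsilon}(\ln T)^{O(1)}\,TV_*+(2d)^{O(1)}T^{1-\varepsilon}.$$
*Then* NP = RP.

*Proof.* Notation is local to this proof. Take a 3-CNF formula with at most $2^h$ variables and clauses, where $h$ is large. Fix a prime $q$ such that $c=2\log_2q+3$ satisfies $2c\le q^{\varepsilon/2}$. Put $\mathbb F=\mathbb F_q$, $p=c/q$, $k=\lceil8/\varepsilon\rceil$, and $r=kh$. Quantities of order $q^{O(r)}$ are polynomial in $2^h$.

**1.** We first build a hash, following the random construction of tree codes [20]. Given maps $G_1,\dots,G_r:\mathbb F\to\mathbb F^2$ and a sequence $\Delta_0\ne0,\Delta_1,\dots$ in $\mathbb F^2$, let $N_i$ count the $e\in\mathbb F$ with
$$\sum_{l<i}\langle G_{i-l}(e),\Delta_l\rangle=0.$$
We need maps such that, for all such sequences and all $j\le r$,
$$N_1+\dots+N_j\le cj.\tag{17}$$

For random maps and a fixed sequence, the $qj$ sums involved are independent and uniform, since each contains a fresh term $\langle G_i(e),\Delta_0\rangle$. Hence $\mathbb E\,2^{N_1+\dots+N_j}=(1+1/q)^{qj}<3^j$. A union bound shows that (17) fails with probability at most $\sum_{j\ge1}(3q^22^{-c})^j=3/5$. Suitable maps therefore exist, and exhaustive search finds them in polynomial time.

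**2.** A *history* is a sequence $H=(e_1,u_1,\dots,e_j,u_j)$ with $j\le r$, made of challenges $e_i\in\mathbb F$ and answers $u_i$. A *flow* is a nonnegative table $f$ on histories such that $\sum_uf(H,e,u)=f(H)$ for every $e$ and every $H$ of length below $r$. Equivalently, it is the *mass* $f(\varnothing)$ times the law of a randomized responder who answers the challenges one at a time. Define
$$O_j(f,f')=q^{-j}\sum_{H\text{ of length }j}f(H)f'(H),\qquad\Omega(f,f')=\max_{0\le j\le r}(2p)^{-j}O_j(f,f').$$
For unit masses, $O_j$ is the probability that two independent responders agree in the first $j$ rounds, given common uniform challenges.

A flow $f$ with answers $w_j\in\mathbb F^2$ has three linear images, which are flows with answers in $\mathbb F$. Its two *sides* answer with the first or the second coordinate of $w_j$. Its *hash* $\hat f$ answers with $\sum_{l<j}\langle G_{j-l}(e_j),w_l\rangle$.

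Suppose two responders first disagree in round $i+1\le j$, and let $\Delta_0,\Delta_1,\dots$ be the differences of their answers from then on. In round $i+1+l$, their hashes agree with conditional probability $N_l/q$. So the product of the factors $(q/N_l)\,\mathbb 1[\text{hashes agree}]$ over $1\le l\le j-i-1$ has mean at most one, where a factor is read as zero if $N_l=0$. When all these hashes agree, the product is at least $p^{-(j-i-1)}$, by (17) and the inequality of means. Summing over $i$, with $i=j$ covering the case of no disagreement, we get
$$O_j(\hat f,\hat f')\le\sum_{i\le j}p^{\,j-i-1}O_i(f,f')\le\frac2p(2p)^j\,\Omega(f,f').$$
Agreement of answers implies agreement on either side, and $2/p\le q$. Hence
$$\Omega(\hat f,\hat f')\le q\,\Omega(\text{a side of }f,\ \text{the same side of }f').\tag{18}$$

**3.** Place the variables at the leaves of a binary tree of height $h$. We define a *gadget* of linear inequalities. Its unknowns are an input $\omega$, an output vector $P$ indexed by the $q^{2r}$ full histories with answers in $\mathbb F$, and, for each variable $i$ and value $b\in\{0,1\}$, tables $f^1_{ib},\dots,f^h_{ib}$ with answers in $\mathbb F^2$. Let $\hat f^0_{ib}$ be $\omega$ times the unit flow that always answers $b$. The constraints are as follows.

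- Each $f^l_{ib}$ is a flow.
- One side of $f^l_{ib}$ is entrywise at most $\hat f^{l-1}_{ib}$. It is the first side if leaf $i$ lies in the left subtree of its ancestor at height $l$, and the second side otherwise.
- For every clause and full history $H$, we have $0\le P(H)\le\sum\hat f^h_{ib}(H)$, the sum being over the pairs $(i,b)$ that satisfy the clause.

There are at most $q^{4r}$ unknowns and inequalities. The inequalities are homogeneous, with coefficients in $\{0,\pm1\}$.

Given a satisfying assignment, let each leaf always answer with its value, and each inner node with the hash of its children's answers. For the pairs $(i,b)$ in the assignment, let $f^l_{ib}$ describe the answers of the two children of the ancestor at height $l$. Set the other tables to zero, and let $P$ describe the root. This is a 0/1 solution with $\omega=1$ in which $P$ has $q^r$ ones.

**4.** Let the formula be unsatisfiable. Suppose that $\omega=1$ and that each inequality is violated by at most $\eta$.

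Turn each table into a flow as follows. Take positive parts. Then, in order of length, rescale the entries $f(H,e,\cdot)$ so that they sum to $f(H)$, splitting arbitrarily if they all vanish. No entry moves by more than $(r+1)(q^2+2)\eta$. We can therefore fix $\eta=q^{-O(r)}$ so that the remaining inequalities are violated by at most $\eta'=q^{-3r}$.

All masses, and hence all entries of the flows, are now at most $1+h\eta'\le2$. Passing from $\hat f^{l-1}_{i0},\hat f^{l-1}_{i1}$ to the sides that they bound increases $\Omega$ by at most $5q^{2r}\eta'\le1$. At the leaves $\Omega=1$, so (18) gives $\Omega(\hat f^h_{i0},\hat f^h_{i1})\le(2q)^h$. Summing over full histories,
$$\sum_H\hat f^h_{i0}(H)\,\hat f^h_{i1}(H)\le(2q)^h(2c)^r.$$

For each $H$, every clause is satisfied by a pair $(i,b)$ with $\hat f^h_{ib}(H)\ge(P(H)-\eta')/3$. As the formula is unsatisfiable, both values of some variable meet this bound. Thus
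$$(P(H)-\eta')_+^2\le9\sum_i\hat f^h_{i0}(H)\,\hat f^h_{i1}(H).$$
It follows that $\|P\|\le3\big((4q)^h(2c)^r\big)^{1/2}+1\le\gamma$, where $\gamma\triangleq q^{\varepsilon r/2}$. Also, every original unknown has absolute value at most seven.

Now take arbitrary real values of the unknowns, with largest violation $\nu\ge0$. Increasing $\omega$ increases no violation. So we may replace it by any number above $|\omega|+\nu/\eta$ and rescale to input one. In the limit,
$$\|P\|\le\gamma\,(|\omega|+\nu/\eta),\qquad|\text{each unknown}|\le7\,(|\omega|+\nu/\eta).\tag{19}$$

**5.** Arrange copies of the gadget in $k$ layers. The first layer has one copy, with input $\omega$. Each output coordinate of a layer before the last is the input of its own copy in the next layer. Collect all unknowns in $\theta\in\mathbb R^d$, where $q^{2r}\le d\le q^{(2k+3)r}$.

If the formula is satisfiable, use the solution of step 3 in the copies with input one, and zero in the others. This solves the system with $\omega=1$ and $\|\theta\|\ge q^{rk/2}$.

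If it is unsatisfiable, take any $\theta$. Let $\nu$ be its largest violation and $R_j$ the norm of the inputs of layer $j$. By (19), $R_{j+1}\le\gamma(R_j+\sqrt d\,\nu/\eta)$, and the unknowns of layer $j$ have norm at most $7q^{2r}(R_j+\sqrt d\,\nu/\eta)$. With $\Gamma=\lceil kd/\eta\rceil$, this gives
$$\|\theta\|\le q^{3r}\gamma^k\,(|\omega|+\Gamma\nu).\tag{20}$$

**6.** Write the inequalities as $\langle c_i,\theta\rangle\le0$. Let the list $\mathcal B$ consist of the vectors $\Gamma c_i$ and the two unit vectors along the coordinate $\omega$. To generate an observation, draw $b$ uniformly from $\mathcal B$. With equal probabilities, present $b/(\Gamma d)$ as a negative or $-b/(\Gamma d)$ as a positive. By convexity,
$$V(\mathrm{vec}[\theta,\mu])\ge V(\mathrm{vec}[\theta,0])=\frac{|\omega|+\Gamma\sum_i\langle c_i,\theta\rangle_+}{\Gamma d\,|\mathcal B|}.$$

Put $V_0=q^{-rk/2}/(\Gamma d|\mathcal B|)$, which is inverse-polynomial. A satisfiable formula gives $V_*\le V_0$. For an unsatisfiable one, (20) and $k\ge8/\varepsilon$ give
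$$V_*\ge q^{r((1-\varepsilon)k/2-3)}V_0\ge d^{1/4-\varepsilon/2}V_0 .$$

Choose a rational $V_1$ between half of the last quantity and the quantity itself. Run the strategy for a sufficiently large polynomial $T$, compute the risk of each deployed rule, and accept if one of these risks is below $V_1$. An unsatisfiable formula is never accepted. For a satisfiable formula and large $h$, the assumed guarantee makes the expected average of these risks at most $V_1/2$. By Markov's inequality, the formula is accepted with probability at least one half. □

These results concern hyperplanes in a fixed feature space and the distance-weighted criterion, rather than the error probability. Theorem 1 counts operations in exact arithmetic, and its constants and additive term have not been optimized.
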